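\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\trans}{^{\top}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{Sequential Dimension Reduction Is Valid for Every Link\\
Exactly When the Predictor Is Normal or Student $t$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hellinger correlation identifies the direction of a single-index model without shape assumptions on the predictor. Hong, Kim and Song suggested reaching multi-index models by generating one direction at a time. We determine exactly when this works. For a predictor with a density in dimension at least three, sequential maximization recovers the central subspace for every link if and only if the predictor is multivariate normal or multivariate $t$. No moment, smoothness or symmetry condition is imposed, and the Cauchy distribution is included. For these predictors, even local maximizers lie in the central subspace. For every other predictor, elliptical or not, the first direction already misses the central subspace in some two-index model with an analytic link. This failure occurs for every continuous dependence measure that satisfies the data processing inequality and vanishes exactly under independence. The same characterization holds for mutual information, Chatterjee's coefficient and least squares projection pursuit.
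\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression with many predictors often depends on only a few linear combinations of them. Sufficient dimension reduction (SDR) looks for these combinations without specifying the regression. For a response $Y$ and a predictor $X\in\R^p$, it seeks a matrix $B\in\R^{p\times d}$ such that
\begin{equation}\label{eq:sdr}
Y\indep X\mid B\trans X .
\end{equation}
Equivalently, $Y=g(B\trans X,\varepsilon)$ for an unknown link $g$ and an independent error $\varepsilon$. If one column space satisfying \eqref{eq:sdr} is contained in all the others, it is called the \emph{central subspace} \citep{cook1998}.

Inverse regression methods \citep{li1991} restrict the distribution of $X$, and forward methods \citep{xia2002} need a smooth link. A third approach maximizes a measure of dependence between $B\trans X$ and $Y$. With distance covariance, this is justified under an independence condition on projections of $X$ \citep{sheng2013}. Measures that satisfy the data processing inequality need no such condition. \citet{yin2005} used mutual information in this way for single-index models, and \citet{hong2024} used the Hellinger correlation of \citet{geenens2022}. Recent criteria based on normalizing flows and optimal transport identify a multi-index subspace as a global optimizer over all $d$ directions at once \citep{dong2026,zeng2026}.

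It would be much more convenient to find the directions one at a time. Each search then runs over a sphere, the solutions are nested, and $d$ need not be known at the start. The idea goes back to projection pursuit regression \citep{friedman1981}. \citet{yin2008} developed it for mutual information with elliptical predictors, and \citet{hong2024} proposed it as a way to extend their method. However, the data processing inequality does not say that the best single projection belongs to a central subspace of dimension two or more. A second difficulty is present even when $d=1$: in practice one computes local maximizers, whereas the theory concerns global ones.

This article finds all predictor densities for which the sequential approach is valid regardless of the link. They are the multivariate normal and multivariate $t$ densities (Theorem~\ref{thm:main}). Each half of this statement holds in a stronger form.
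\begin{itemize}
\item For normal and $t$ predictors, the criterion obeys a maximum principle (Theorem~\ref{thm:max}). Every local maximizer at every step lies in the central subspace. In particular, the population objective of \citet{hong2024} has no spurious local maximum, even for a multivariate Cauchy predictor.
\item For any other predictor, no continuous dependence measure satisfying the data processing inequality and characterizing independence always gets even the first direction right (Theorem~\ref{thm:fail}).
\end{itemize}

The closest earlier results concern two other classes of distributions. For normal predictors, the least squares criterion can be analyzed by Hermite expansions \citep{donoho1989}, and \citet{bietti2023} showed that its landscape on the Grassmannian is benign. The normal case of our positive result is the easy one, since it follows from the independence of orthogonal projections. That independence fails for $t$ predictors. Elliptical distributions are characterized by linear conditional means \citep{eaton1986} and are the usual setting for inverse regression. Our theorem shows that they form too large a class here: outside the normal and $t$ families, a guarantee for successive extraction must restrict the response. The $t$ family has known characterizations within the elliptical class, including through conditional moments \citep{arellano1995}. In our argument, ellipticity and the required conditional moments are derived and not assumed.

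Section~\ref{sec:back} collects the background. Section~\ref{sec:main} describes the procedure and proves the main results. Section~\ref{sec:example} works out an example in closed form, and Section~\ref{sec:discuss} discusses the scope of the results.

\section{Background and Motivation}
\label{sec:back}

Throughout, $X$ has a Lebesgue density, $Y$ is real valued, and $P_L$ is the orthogonal projection onto a subspace $L$.

\subsection{Normal and $t$ predictors}

We call $X$ \emph{standard} with $\nu\in(0,\infty]$ degrees of freedom if its density is proportional to $(1+|x|^2)^{-(\nu+p)/2}$, or to $e^{-|x|^2/2}$ when $\nu=\infty$. An invertible affine image of a standard vector is of \emph{Student type}. Full-rank marginals of such a vector are of Student type with the same $\nu$.

Let $X$ be standard, let $X_1$ consist of its first $r$ coordinates, and let $W=e\trans X$ for a unit vector $e$ supported on the remaining coordinates. Then
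\begin{equation}\label{eq:cond}
P(W\le w\mid X_1=x)=\Psi\big(w/\sigma(x)\big).
\end{equation}
If $\nu=\infty$, then $\sigma=1$ and $\Psi$ is the standard normal distribution function. Otherwise,
\[
\sigma(x)=\sqrt{1+|x|^2},\qquad \Psi'(s)\propto(1+s^2)^{-(\nu+r+1)/2}.
\]

\subsection{Hellinger correlation and related criteria}

Let $U$ be a function of $X$ and possibly of auxiliary variables independent of $(X,Y)$. We consider criteria of the form
\begin{equation}\label{eq:I}
I(U)=\int \E\,\varphi\big(\E[q_y(X)\mid U]\big)\,P_Y(dy)
\end{equation}
in three cases.
\begin{enumerate}
\item[(C1)] \emph{$f$-divergences.} Here $q_y(x)$ is the density of $(X,Y)$ with respect to the product of its marginals. It exists, for example, if $Y$ is discrete or $(X,Y)$ has a joint density. The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and strictly convex, with $\varphi(1)=0$. The choice $\varphi(t)=t\log t-t+1$ gives mutual information. The choice $\varphi(t)=(\sqrt t-1)^2/2$ gives the squared Hellinger distance from independence. For scalar $U$, the Hellinger correlation is a strictly increasing function of it.
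\item[(C2)] \emph{Chatterjee's coefficient.} With $q_y(X)=P(Y\ge y\mid X)$ and $\varphi(t)=t^2$, the criterion is an increasing affine function of the coefficient in \citet{chatterjee2021} and \citet{azadkia2021}.
\item[(C3)] \emph{Least squares.} With $q_y(X)=\E[Y\mid X]$ and $\varphi(t)=t^2$, maximizing $I(U)$ minimizes the error of the best prediction of $Y$ from $U$.
\end{enumerate}
The \emph{target space} $S$ is the smallest subspace such that $q_y(X)$ is a function of $P_SX$ for almost every $y$. We write $d=\dim S$. It is the central subspace in (C1) and (C2) \citep[for (C2), see][]{azadkia2021}, and the central mean subspace of \citet{cookli2002} in (C3). A response is \emph{admissible} if $q_y$ is defined, $I(X)<\infty$, and $S$ exists. Finiteness is automatic for the Hellinger criterion. Existence of $S$ is automatic if the density of $X$ is positive everywhere \citep{cook1998,cookli2002}.

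By Jensen's inequality, if $U'$ is a function of $U$, then
\begin{equation}\label{eq:dpi}
I(U')\le I(U),\quad\text{with equality iff }\E[q_y\mid U']=\E[q_y\mid U]\text{ for a.e. }y .
\end{equation}

\begin{lemma}\label{lem:cont}
Let $B_n\to B$, where $B$ has full column rank. For integrable $u=u(X)$, we have $\E[u\mid B_n\trans X]\to\E[u\mid B\trans X]$ in $L^1$. If $I(X)<\infty$, then also $I(B_n\trans X)\to I(B\trans X)$.
\end{lemma}
\begin{proof}
If $u$ is a function of $B\trans X$, approximate it in $L^1$ by $\chi(B\trans X)$ with $\chi$ bounded and continuous, and use $\chi(B_n\trans X)\to\chi(B\trans X)$. It remains to treat $u$ with $\E[u\mid B\trans X]=0$. Complete $B$ to an invertible matrix $(B,B')$. The image of the signed measure $u\,dP_X$ under $(B_n,B')\trans$ converges in total variation to its image under $(B,B')\trans$, because it has a density. The marginal of the limit on the first block is zero. Hence $\E|\E[u\mid B_n\trans X]|\to0$.

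For the last claim, $\varphi(\E[q_y\mid B_n\trans X])$ converges in probability and lies between $0$ and the uniformly integrable variables $\E[\varphi(q_y)\mid B_n\trans X]$. Its expectation therefore converges, and dominated convergence in $y$ applies.
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose $I(X)<\infty$. Let $C$ and $U$ be functions of $X$, with $U$ scalar, and let $G\sim N(0,1)$ be independent of $X$. For $s>0$, we have $I(C,U+\sqrt sG)\le I(C,U)$. Equality implies $I(C,U)=I(C)$.
\end{lemma}
\begin{proof}
The inequality follows from \eqref{eq:dpi} and $I(C,U,G)=I(C,U)$. In the case of equality, for almost every $y$ there is a function $h_y$ with $\E[q_y\mid C,U]=h_y(C,U+\sqrt sG)$ almost surely. The law of $(C,U,U+\sqrt sG)$ is equivalent to the product of the law of $(C,U)$ and Lebesgue measure. Thus $\E[q_y\mid C,U]=h_y(C,z)$ almost surely for some constant $z$.
\end{proof}

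\subsection{General dependence measures}

The negative result covers a much wider class of measures. It uses their behavior on binary responses only.

\begin{definition}\label{def:regular}
Let $\rho(U,Y)\in[0,\infty)$ depend on the joint law of a real variable $U$ and a nonconstant $Y\in\{0,1\}$. Put $\pi=P(Y=1\mid U)$. We call $\rho$ \emph{regular} if
\begin{enumerate}
\item[(i)] $\rho(U',Y)\le\rho(U,Y)$ whenever $U'\indep Y\mid U$;
\item[(ii)] $\rho(U,Y)=0$ if and only if $U\indep Y$;
\item[(iii)] $\rho(U_n,Y_n)\to\rho(U,Y)$ whenever the corresponding $\pi_n$ take values in $[1/4,3/4]$ and converge in law to $\pi$.
\end{enumerate}
\end{definition}

Applying (i) in both directions gives $\rho(U,Y)=\rho(\pi,Y)$. We may therefore write $\rho(U,Y)=\Gamma(\pi)$, where $\Gamma$ depends only on the law of $\pi$. Write $\pi'\cx\pi$ if $\E\chi(\pi')\le\E\chi(\pi)$ for all convex $\chi$. In that case there is a coupling with $\E[\pi\mid\pi']=\pi'$ \citep{blackwell1953,strassen1965}. Drawing $Y$ with success probability $\pi$ and using (i), we obtain
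\begin{equation}\label{eq:monotone}
\pi'\cx\pi\quad\Longrightarrow\quad\Gamma(\pi')\le\Gamma(\pi).
\end{equation}

An $f$-divergence has
\[
\Gamma(\pi)=\E\Big[\bar\pi\,\varphi\Big(\frac{\pi}{\bar\pi}\Big)+(1-\bar\pi)\,\varphi\Big(\frac{1-\pi}{1-\bar\pi}\Big)\Big],\qquad\bar\pi=\E\pi .
\]
So every criterion in (C1) is regular, and so is total variation. For a binary response, (C2), (C3) and maximal correlation order projections in the same way as the regular measure $\Var(\pi)$.

\section{Main Results}
\label{sec:main}

\subsection{Method}

The \emph{sequential procedure} chooses $b_1,\dots,b_d$ in turn. At step $j$, the vector $b_j$ maximizes
\begin{equation}\label{eq:greedy}
\alpha\mapsto I(b_1\trans X,\dots,b_{j-1}\trans X,\alpha\trans X)
\end{equation}
over unit vectors orthogonal to $b_1,\dots,b_{j-1}$. Maximizers exist by Lemma~\ref{lem:cont}. Orthogonality is only a normalization, since \eqref{eq:greedy} depends on the span of the vectors. For the Hellinger criterion, the first step is the population problem of \citet{hong2024}. Local maximizers are not required to be strict.

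\begin{theorem}\label{thm:main}
Let $p\ge3$, let $X\in\R^p$ have a density, and fix any one criterion from {\rm(C1)--(C3)}. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $X$ is of Student type.
\item[(b)] For every admissible response, every run of the sequential procedure with global maximizers returns a basis of $S$.
\item[(c)] For every admissible response, every run with local maximizers returns a basis of $S$.
\item[(d)] For every admissible response and every $1\le k\le d$, each local maximizer of $L\mapsto I(P_LX)$ over $k$-dimensional subspaces is contained in $S$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:necessity}. The following observation explains why $t$ distributions appear. In \eqref{eq:cond} with $\nu<\infty$, take an independent standard vector $(\xi_0,\xi)\in\R^{1+r}$ with $\nu+r$ degrees of freedom. By rotation invariance, $\xi_0+\xi\trans x$ has the law of $\sigma(x)\xi_0$, which is the conditional law of $W$. Hence
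\begin{equation}\label{eq:randomcoef}
(X_1,\ a\trans X_1+cW)\overset{d}{=}\big(X_1,\ (a+c\xi)\trans X_1+c\xi_0\big).
\end{equation}
A projection that leaves $S$ thus behaves like a noisy projection in a random direction inside $S$, and it cannot beat the best such direction. We first localize this identity. We then show that no other predictor has even the weak form of it that (b) requires.

\subsection{Theoretical Results: A Maximum Principle}

\begin{lemma}\label{lem:split}
Let $X$ be standard and let $X_1$ consist of its first $r$ coordinates. Let $\alpha\notin\R^r\times\{0\}$, and let $\mathcal N$ be a neighborhood of $\alpha$. There are random variables $A\in\mathcal N$, $\tau\in(0,\infty)$ and $G\sim N(0,1)$, with $X$, $G$ and $(A,\tau)$ independent, such that
\[
(X_1,\alpha\trans X)\overset{d}{=}(X_1,A\trans X+\sqrt\tau\,G).
\]
\end{lemma}
\begin{proof}
Write $\alpha\trans X=a\trans X_1+cW$ with $c>0$ and $W$ as in \eqref{eq:cond}. If $\nu=\infty$, take $c'<c$ close to $c$, and let $A\trans X=a\trans X_1+c'W$ and $\tau=c^2-c'^2$.

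Suppose $\nu<\infty$ and put $m=\nu+r$. For fixed $x$ and $u$, define
\[
K(a_0,a,c)=\Psi(s),\qquad s=\frac{u-a_0-a\trans x}{c\,\sigma(x)} .
\]
This is the conditional probability that $a_0+a\trans X_1+cW\le u$, given $X_1=x$. The gradient of $s$ in $(a_0,a)$ has length $1/c$, so
\begin{equation}\label{eq:pde}
\Big(\Delta_{(a_0,a)}+\partial_c^2+\frac{1-m}{c}\,\partial_c\Big)K
=\frac{(1+s^2)\Psi''(s)+(m+1)s\Psi'(s)}{c^2}=0 .
\end{equation}
The operator does not depend on $x$ or $u$.

Independently of $X$, run three independent processes: a Brownian motion $a_0(t)$ from $0$, a Brownian motion $a(t)$ in $\R^r$ from $a$, and a diffusion $c(t)$ from $c$ with unit volatility and drift $(1-m)/(2c(t))$. Let $\tau$ be the exit time of $(a(t),c(t))$ from a small ball around $(a,c)$ whose closure lies in $\{c>0\}$. Then $0<\tau<\infty$ almost surely. By \eqref{eq:pde}, It\^o's formula and boundedness of $K$,
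\[
K(0,a,c)=\E K\big(a_0(\tau),a(\tau),c(\tau)\big)\qquad\text{for all }x,u.
\]
Define $A$ by $A\trans X=a(\tau)\trans X_1+c(\tau)W$. It lies in $\mathcal N$ if the ball is small. Finally, $G=a_0(\tau)/\sqrt\tau$ is standard normal and independent of $(A,\tau)$.
\end{proof}

Equation \eqref{eq:pde} expresses the known fact that $t$ densities are Poisson kernels for this operator; see \citet{caffarelli2007}.

\begin{theorem}\label{thm:max}
Let $X$ be of Student type and let the response be admissible. Let $B$ be a matrix with $p$ rows, possibly with no columns, such that $S\not\subset\Span(B)$. Then every local maximizer in $\R^p$ of
\[
F(\alpha)=I(B\trans X,\alpha\trans X)
\]
belongs to $S+\Span(B)$.
\end{theorem}
\begin{proof}
The statement is invariant under invertible affine maps. We may thus assume that $X$ is standard and $S+\Span(B)=\R^r\times\{0\}$. Then $q_y(X)$ and $B\trans X$ are functions of $X_1$. Suppose that $\alpha\notin\R^r\times\{0\}$ maximizes $F$ over a neighborhood $\mathcal N$.

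Put $F_s(\beta)=I(B\trans X,\beta\trans X+\sqrt sG)$. Lemma~\ref{lem:split}, \eqref{eq:dpi} and Lemma~\ref{lem:noise} give
\begin{align*}
F(\alpha)&=I(B\trans X,A\trans X+\sqrt\tau G)\\
&\le I(B\trans X,A\trans X+\sqrt\tau G,A,\tau)
=\E F_\tau(A)\le\E F(A)\le F(\alpha).
\end{align*}
Thus $F_\tau(A)=F(A)=F(\alpha)$ almost surely, and Lemma~\ref{lem:noise} yields $F(\alpha)=I(B\trans X)$. Since $F\ge I(B\trans X)$ everywhere, $F=I(B\trans X)$ on $\mathcal N$.

For a Borel set $D\subset\R$, let
\[
\bar q=\int_Dq_y(X)\,P_Y(dy),\qquad h=\bar q-\E[\bar q\mid B\trans X].
\]
In each of (C1)--(C3), $h$ is a square integrable function of $X_1$. By the equality case of \eqref{eq:dpi}, $\E[h\mid\beta\trans X]=0$ for all $\beta\in\mathcal N$. Write $\tilde X=(1,X_1)$. By \eqref{eq:cond}, the function
\[
\theta\mapsto\E\big[h\,\Psi\big(\theta\trans\tilde X/\sigma(X_1)\big)\big]
\]
vanishes on an open subset of $\R^{1+r}$.

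This function extends holomorphically to $|\mathrm{Im}\,\theta|<1/2$. For $\nu<\infty$, the argument of $\Psi$ stays in the strip $|\mathrm{Im}\,s|<1/2$, where $\Psi$ is holomorphic and bounded. For $\nu=\infty$, the bound $|\Psi(s)|\le1+|\mathrm{Im}\,s|\,e^{(\mathrm{Im}\,s)^2/2}$ gives a square integrable majorant. The function therefore vanishes for all real $\theta$.

Letting $\theta\to\infty$ along rays shows that the signed measure $h\,dP_{X_1}$ vanishes on every half-space, so $h=0$. As $D$ is arbitrary, $q_y(X)$ is a function of $B\trans X$ for almost every $y$. This contradicts $S\not\subset\Span(B)$.
\end{proof}

\subsection{Theoretical Results: Identifying the Predictor Distribution}

A \emph{frame} is a triple $(T,V,W)$ of linearly independent linear functions of $X$. Let $\E_t$ denote conditional expectation given $T=t$, computed from the joint density of the frame.

\begin{definition}
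A frame is \emph{balanced at $t$} if, for every finite family of bounded Borel functions $a_j:\R\to\mathbb C$ and numbers $\omega_j>0$,
\begin{equation}\label{eq:balanced}
\sum_j\big|\E_t\,a_j(V)e^{i\omega_jW}\big|^2\le\sup_{z\in\R}\sum_j\big|\E_t\,a_j(V)e^{i\omega_jzV}\big|^2 .
\end{equation}
\end{definition}

As Section~\ref{sec:necessity} will show, the left side measures what $T+\delta W$ reveals about a link that oscillates at scale $\delta$. The right side does the same for the competitors $T+\delta zV$. We first derive the consequences of \eqref{eq:balanced}.

\begin{lemma}\label{lem:moments}
Suppose that a frame is balanced at $t$ and that $\E_t[W^2\mid V]<\infty$ almost surely. Then $\E_t[W\mid V]$ is almost surely an affine function of $V$, and $\Var_t(W\mid V)$ is almost surely a convex polynomial in $V$ of degree at most two.
\end{lemma}
\begin{proof}
Consider the functions
\[
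z\mapsto\sum_j\Big(\big|\E_ta_j(V)e^{i\omega_jzV}\big|^2-\big|\E_ta_j(V)e^{i\omega_jW}\big|^2\Big).
\]
By the Riemann--Lebesgue lemma, they are continuous on the compact space $\R\cup\{\infty\}$. They form a convex cone, which by \eqref{eq:balanced} is disjoint from the open cone of strictly negative functions. Separating the two cones gives a probability measure against which all of them have nonnegative integral. Its restriction $\mu$ to $\R$ has mass at most one and satisfies
\[
\big|\E_ta(V)e^{i\omega W}\big|^2\le\int\big|\E_ta(V)e^{i\omega zV}\big|^2\mu(dz)
\]
for all bounded $a$ and all $\omega>0$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$. By the Riesz representation theorem, there is $h_\omega$ with $\|h_\omega\|\le1$ such that, for almost every value $v$ of $V$,
\begin{equation}\label{eq:rep}
\psi_\omega(v):=\E_t[e^{i\omega W}\mid V=v]=\int e^{i\omega zv}h_\omega(z)\,\mu(dz).
\end{equation}

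Let $\omega\to0$ along a sequence. Restrict $v$ to a set of full conditional probability on which \eqref{eq:rep} holds along this sequence and $m_k(v)=\E_t[W^k\mid V=v]$ is finite for $k=1,2$. Then
\[
\|h_\omega-e^{-i\omega zv}\|^2\le2-2\,\mathrm{Re}\,\psi_\omega(v)\le\omega^2m_2(v).
\]
Using two values $v\ne v'$ gives $\|e^{i\omega z(v-v')}-1\|=O(\omega)$. Fatou's lemma yields $\int z^2d\mu<\infty$, and then $\|h_\omega-1\|=O(\omega)$.

Put $R(s)=e^{is}-1-is$. By dominated convergence, $\|R(\omega zv)\|=o(\omega)$ and
\[
\int R(\omega zv)\,d\mu=-\tfrac12\omega^2v^2\int z^2d\mu+o(\omega^2).
\]
By the Cauchy--Schwarz inequality, $\int R(\omega zv)(h_\omega-1)\,d\mu=o(\omega^2)$. Expanding both sides of \eqref{eq:rep} therefore gives
\[
1+i\omega m_1(v)-\frac{\omega^2}2m_2(v)
=\int h_\omega\,d\mu+i\omega v\int zh_\omega\,d\mu-\frac{\omega^2v^2}2\int z^2d\mu+o(\omega^2).
\]
First differences in $v$ show that $m_1$ is affine with slope $\int z\,d\mu$. Second divided differences remove the first two terms on each side. They show that $m_2$ is a polynomial of degree at most two whose $v^2$ coefficient is $\int z^2d\mu$. The $v^2$ coefficient of $m_2-m_1^2$ is thus $\int z^2d\mu-(\int z\,d\mu)^2\ge0$.
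\end{proof}

The next lemma lets us avoid any assumption on the support of $X$.

\begin{lemma}\label{lem:poly}
Let $h$ be a Borel function on a Borel set $A\subset\R^2$ of positive measure. Suppose that, for every direction and almost every line $\ell$ in that direction, $h$ agrees almost everywhere on $A\cap\ell$ with a polynomial of degree at most $k$. Then $h$ agrees almost everywhere on $A$ with a polynomial of degree at most $k$.
\end{lemma}
\begin{proof}
Call $x\in A$ good for a direction $e$ if the line $x+\R e$ meets $A$ in positive length, and interpolating $h$ from almost any $k+1$ points of this intersection gives the value $h(x)$ at $x$. This is a Borel condition on $(x,e)$. For each $e$, it holds at almost every $x\in A$.

Let $A'$ be the set of points that are good for both coordinate directions. On each horizontal or vertical section of $A'$, the function $h$ is exactly a polynomial of degree at most $k$. Let $l(x_1)$ be the length of the vertical section of $A'$ at $x_1$. Since $\int l^{k+1}>0$, Fubini's theorem gives distinct heights $y_0,\dots,y_k$ and a set $D\subset\{l>0\}$ of positive length with $D\times\{y_0,\dots,y_k\}\subset A'$. Vertical interpolation from these heights shows that $h$ equals a polynomial $H$ on $A_0=A'\cap(D\times\R)$, a set of positive measure.

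In every direction, a set of lines of positive measure meets $A_0$ in positive length. On almost all of them, $H$ has degree at most $k$. Hence $\deg H\le k$. Finally, almost every $x\in A$ is good for almost every direction. By polar coordinates around $x$, one of these directions gives a line that meets $A_0$ in positive length. Interpolating on it gives $h(x)=H(x)$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $p\ge3$. If every frame is balanced at almost every value of $T$, then $X$ is of Student type.
\end{theorem}
\begin{proof}
Fix a full-rank three-dimensional marginal $(X',W)$, with $X'\in\R^2$ and density $f$. For $s,x\in\R^2$ and $k=0,1,2$, put
\[
Z_s=X'-sW,\qquad M_k(x,s)=\int w^kf(x+sw,w)\,dw .
\]
Thus $M=M_0(\cdot,s)$ is the density of $Z_s$.

\emph{Step 1: conditional moments.} The substitution $s\mapsto x+sw$ has Jacobian $w^2$, so
\[
\int_{\R^2}M_2(x,s)\,ds=1\qquad\text{for every }x.
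\]
Hence $M_0,M_1,M_2$ are locally integrable on $\R^4$. In particular, for almost every $s$, we have $\E[W^2\mid Z_s]<\infty$ almost surely, although $X$ may have no moments. For such $s$, apply Lemma~\ref{lem:moments} to all frames $(T,V,W)$ in which $(T,V)$ is a rotation of $Z_s$, and then apply Lemma~\ref{lem:poly}. We obtain
\begin{equation}\label{eq:mQ}
M_1=mM,\qquad M_2=(m^2+Q)M,
\end{equation}
where $m(x)=\theta(s)\trans\tilde x$ with $\tilde x=(1,x)$, and $Q$ is a convex polynomial of degree at most two. Since $W$ has a conditional density, $Q>0$ almost everywhere on $\{M>0\}$.

\emph{Step 2: a differential equation.} For $\chi\in C_c^1(\R^2)$, let
\[
A_k[\chi](s)=\int\chi(x)M_k(x,s)\,dx=\E[W^k\chi(X'-sW)].
\]
Fix $j\in\{1,2\}$, and let a dot denote differentiation in $s_j$. On almost every line in the direction $s_j$, the function $M_2$ is locally integrable in $(x,s_j)$. On such a line, Fubini's theorem shows that $A_0[\chi]$ and $A_1[\chi]$ are locally absolutely continuous, with
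\[
\dot A_k[\chi]=-A_{k+1}[\partial_j\chi],\qquad k=0,1.
\]
By \eqref{eq:mQ}, $A_1[\chi]=\theta\trans A_0[\tilde x\chi]$. Take for $\chi$ the components of $\zeta\tilde x$, where $\zeta\ge0$ is a cutoff with $A_0[\zeta]>0$ near the point considered. The matrix $A_0[\zeta\tilde x\tilde x\trans]$ is positive definite there. Thus $\theta$ has a locally absolutely continuous version on the line, and differentiating gives
\[
-A_2[\partial_j\chi]=\dot\theta\trans A_0[\tilde x\chi]-A_1[\partial_j(m\chi)].
\]
Substituting \eqref{eq:mQ} and cancelling the terms in $m^2$, we find
\[
-\int QM\,\partial_j\chi=\int L_jM\chi,\qquad L_j=\dot\theta\trans\tilde x-m\,\partial_jm .
\]
The function $L_j$ is affine. Use a countable dense family of test functions. The existence of such an $L_j$ is then the solvability of countably many linear equations, a measurable condition on $s$. By Fubini's theorem, for almost every $s$ there is an affine vector field $L$ with
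\begin{equation}\label{eq:pearson}
\nabla(QM)=LM
\end{equation}
in the sense of distributions.

\emph{Step 3: solving the equation.} On $\Omega=\{Q>0\}$, the function $N=QM$ satisfies $\nabla N=(L/Q)N$. It is therefore smooth, and on each component of $\Omega$ it is either positive or identically zero. It is positive on at least one component. There $L/Q=\nabla\log N$ has zero curl, which gives the polynomial identity
\begin{equation}\label{eq:curl}
\gamma Q=L_2\,\partial_1Q-L_1\,\partial_2Q,\qquad\gamma=\partial_1L_2-\partial_2L_1\in\R .
\end{equation}
Since $Q$ is convex, an affine change of variables and a positive scaling leave three cases.

If $Q=1$, then $\log M$ is quadratic and $Z_s$ is normal.

Suppose $Q=x_1$ or $Q=x_1^2+c_1x_2+c_0$. Comparing the coefficients of $x_2$, respectively $x_1x_2$, in \eqref{eq:curl} gives $\partial_2L_2=0$. Consider a vertical section of a component on which $N>0$. Either it is a whole line and $M=Ce^{kx_2}$ on it, or it is a half-line along which $Q$ ranges over $(0,\infty)$ and $M=CQ^k$. Each such section has infinite mass, so this case is impossible.

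Suppose $Q=|x|^2+c_0$. Comparing coefficients in \eqref{eq:curl} gives
\[
L=kx+\tfrac\gamma2(-x_2,x_1),\qquad\gamma c_0=0,
\]
for some $k\in\R$. Along each ray from the origin, $M$ is therefore proportional to $Q^{k/2-1}$ in $\Omega$. If $c_0\le0$, the radial integral is a multiple of $\int_0^\infty u^{k/2-1}du=\infty$. Hence $c_0>0$, $\gamma=0$ and $M\propto(c_0+|x|^2)^{k/2-1}$. Integrability forces $k<0$, so $Z_s$ is of Student type with $\nu=-k$.

\emph{Step 4: from planes to the whole space.} We have shown that a dense set of planes of linear functions of $(X',W)$ gives marginals of Student type. Any two of these planes share a line, so $\nu$ is the same for all of them. A limit in law of affine images of one standard vector is again such an image, because tightness bounds the affine parameters. Hence all planes give marginals of Student type.

The three-dimensional marginal was arbitrary. Thus every full-rank bivariate marginal of $X$ is of Student type, with a common $\nu$. Write $\alpha\trans X\overset d=l(\alpha)+n(\alpha)\xi$, with $\xi$ standard and $n(\alpha)\ge0$. On every plane, $l$ is linear and $n$ is a Euclidean norm. So $l$ is linear on $\R^p$, and $n$ is a norm satisfying the parallelogram law, hence Euclidean. The Cram\'er--Wold theorem completes the proof.
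\end{proof}

\subsection{Theoretical Results: Failure for All Other Predictors}
\label{sec:necessity}

A violation of \eqref{eq:balanced} compares two variances. To reach every regular dependence measure, we turn it into a comparison in convex order. Let $\Theta_1,\Theta_2,\dots$ be independent and uniform on $[0,2\pi]$.

\begin{lemma}\label{lem:cx}
Let $0<\kappa<1$ and $R<\infty$. For all sufficiently large $K$ and all $r_1,\dots,r_K\in[0,R]$ with $K^{-1}\sum_jr_j^2\le\kappa^2$,
\[
N':=\sum_{j=1}^Kr_j\cos\Theta_j\ \cx\ N:=\sum_{j=1}^K\cos\Theta_j .
\]
\end{lemma}
\begin{proof}
Both variables are symmetric, so it suffices to prove $\E(N'-y)_+\le\E(N-y)_+$ for $y\ge0$. The product formula for the Bessel function $J_0$, with positive zeros $z_k$, gives
\[
\Lambda(\lambda):=\log\E e^{\lambda\cos\Theta_1}=\sum_k\log(1+\lambda^2/z_k^2).
\]
This is concave and increasing in $\lambda^2$, so $\log\E e^{\lambda N'}\le K\Lambda(\kappa\lambda)$. The Legendre transform $\Lambda^*$ is convex, vanishes at zero and satisfies $\Lambda^*(x)\ge x^2/2$. For $x\ge0$, Chernoff's bound gives
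\[
P(N'\ge Kx)\le e^{-K\Lambda^*(x/\kappa)}\le e^{-K\Lambda^*(x)/\kappa}.
\]
Also $N'\le\kappa K$.

For $0\le x\le\kappa$, tilt the summands of $N$ by the parameter $\lambda$ with $\Lambda'(\lambda)=x$. Then $\lambda\le Cx$, with $C$ depending only on $\kappa$. By the Berry--Esseen theorem, the tilted probability of $0\le N-Kx\le\sqrt K$ is at least some $c>0$, uniformly in $x$ and large $K$. Thus
\[
P(N\ge Kx)\ge c\,e^{-K\Lambda^*(x)-C\sqrt Kx}.
\]
Comparing the two bounds gives a constant $y_0$ such that $P(N'\ge y)\le P(N\ge y)$ for $y\ge y_0\sqrt K$. Integration proves the required inequality in this range.

Let $G\sim N(0,1/2)$. The central limit theorem in the Wasserstein distance gives, uniformly in $u$ and in the $r_j$,
\[
\E(N'/\sqrt K-u)_+\le\E(\kappa G-u)_++o(1),\qquad\E(N/\sqrt K-u)_+=\E(G-u)_++o(1).
\]
The difference $\E(G-u)_+-\E(\kappa G-u)_+$ has a positive minimum on $[0,y_0]$. This covers the remaining range.
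\end{proof}

\begin{theorem}\label{thm:fail}
Let $p\ge3$, and let $X$ have a density that is not of Student type. Let $\rho$ be any regular dependence measure. There is a binary response $Y$ such that $P(Y=1\mid X=x)$ is real analytic with values in $[1/4,3/4]$, the central subspace $S$ exists and has dimension two, and
\begin{equation}\label{eq:fail}
\sup_{\beta\in S}\rho(\beta\trans X,Y)<\rho(\alpha\trans X,Y)\qquad\text{for some }\alpha\in\R^p .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rigid}, some frame $(T,V,W)$ fails to be balanced on a set of values of $T$ that is not null. Let $S$ be the plane spanned by the coefficient vectors of $T$ and $V$.

\emph{Step 1: normalizing the violation.} For a family $(a_j,\omega_j)_{j\le K}$, put
\[
c_j(t)=\E_ta_j(V)e^{i\omega_jW},\qquad r_j(t,z)=\frac{|\E_ta_j(V)e^{i\omega_jzV}|}{|c_j(t)|}.
\]
Suppose \eqref{eq:balanced} fails at $t$. After terms with $c_j(t)=0$ are dropped, we have $\sup_z\sum_jw_jr_j(t,z)^2<1$ for probability weights $w_j\propto|c_j(t)|^2$. Approximating the weights by rationals and repeating terms makes them equal. So, for some rational $\kappa\in(0,1)$ and integer $R\ge1$,
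\begin{equation}\label{eq:violation}
\|a_j\|_\infty<R\,|c_j(t)|\ \text{ for all }j,\qquad\sup_z\frac1K\sum_{j=1}^Kr_j(t,z)^2<\kappa^4 .
\end{equation}
For fixed $t$, both $c_j(t)$ and the supremum are continuous in $a_j$, for the $L^1$ norm of the conditional law of $V$. They are also continuous in $\omega_j>0$, because Fourier transforms of integrable functions are uniformly continuous and vanish at infinity. After enlarging $R$, we may therefore take rational frequencies and step functions with rational data. There are countably many such choices, so one of them satisfies \eqref{eq:violation} for all $t$ in a Borel set $J$ with $P(T\in J)>0$.

Repeat the whole family until $K$ is large enough for Lemma~\ref{lem:cx} with constants $\kappa$ and $R/\kappa$. Then perturb the $\omega_j$ to be linearly independent over the rationals. For each $t\in J$, sufficiently small perturbations preserve \eqref{eq:violation}. Hence some perturbation preserves it on a subset of positive probability, which we again call $J$.

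\emph{Step 2: an oscillating link.} Let $\delta_n\downarrow0$, and define
\[
g_j=\frac{\mathbf 1_J(T)\,a_j(V)}{c_j(T)},\qquad
u_n=\mathrm{Re}\sum_{j=1}^Kg_j\,e^{-i\omega_jT/\delta_n},\qquad
\Xi=\mathbf 1_J(T)\sum_{j=1}^K\cos\Theta_j ,
\]
with the $\Theta_j$ independent of $X$. Then $|u_n|\le KR$. We claim that
\begin{enumerate}
\item[(A)] $\E[u_n\mid T+\delta_nW]$ converges in law to $\Xi$;
\item[(B)] for any nonzero $\beta_n\in S$, a subsequence of $\E[u_n\mid\beta_n\trans X]$ converges in law to some $\Xi'\cx\kappa\Xi$.
\end{enumerate}

First let $U_n=T+\delta_nD_n$, where either $D_n=D=W$, or $D_n=z_nV$ and $D=zV$ with $z_n\to z\in\R$. Then
\[
\E[u_n\mid U_n]=\mathrm{Re}\sum_je^{-i\omega_jU_n/\delta_n}\,\E[g_je^{i\omega_jD_n}\mid U_n].
\]
By Lemma~\ref{lem:cont}, the conditional expectations on the right converge in $L^1$ to $\E[g_je^{i\omega_jD}\mid T]$. If $\omega$ is a nontrivial integer combination of the $\omega_j$, then $\omega\ne0$. For bounded $\chi$, the Riemann--Lebesgue lemma gives
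\[
\E\big[\chi(T)e^{i\omega(T/\delta_n+D_n)}\big]\to0 .
\]
Hence the phases $\omega_jU_n/\delta_n$ modulo $2\pi$ are asymptotically uniform and independent of each other and of $T$. It follows that $\E[u_n\mid U_n]$ converges in law to
\[
\sum_j\big|\E[g_je^{i\omega_jD}\mid T]\big|\cos\Theta_j .
\]
For $D=W$ this is $\Xi$, which proves (A). For $D=zV$ it is $\mathbf 1_J(T)\sum_jr_j(T,z)\cos\Theta_j$. Lemma~\ref{lem:cx}, applied to $r_j/\kappa$ conditionally on $T$, shows that this variable is below $\kappa\Xi$ in convex order.

In (B), $\beta_n\trans X$ is a multiple of $T+\delta_nz_nV$, or of $V$, in which case we set $z_n=\infty$. Only the case $|z_n|\to\infty$ remains. Let $(U_n,U_n')$ be the rotation of $(T,V)$ by an angle $\vartheta_n$ for which $U_n$ is a multiple of $\beta_n\trans X$. Then $T=U_n\cos\vartheta_n-U_n'\sin\vartheta_n$, and
\[
|\sin\vartheta_n|/\delta_n=(\delta_n^2+z_n^{-2})^{-1/2}\to\infty .
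\]
Let $H_n$ be the product of $g_j$ and the density of $(T,V)$, written in the rotated coordinates. Along a subsequence, $\vartheta_n$ converges, so $H_n$ converges in $L^1(\R^2)$. By the Riemann--Lebesgue lemma and dominated convergence,
\[
\E\big|\E[g_je^{-i\omega_jT/\delta_n}\mid U_n]\big|
=\int\Big|\int H_n(u,u')\,e^{i\omega_ju'\sin\vartheta_n/\delta_n}\,du'\Big|\,du\to0 .
\]
So (B) holds with $\Xi'=0$.

\emph{Step 3: the response.} Convolve $u_n$, as a function on $\R^2$, with a Gaussian kernel so narrow that the result $\tilde u_n$ satisfies $\E|\tilde u_n-u_n|\le1/n$. Then $\tilde u_n$ is real analytic and bounded by $KR$, and it also satisfies (A) and (B).

The function $\gamma(\epsilon)=\Gamma(1/2+\epsilon\Xi)$ is continuous and nondecreasing on $[0,1/(4KR)]$, and it vanishes only at zero. Hence $\gamma(\kappa\epsilon)<\gamma(\epsilon)$ for some $\epsilon$ in this interval; otherwise $\gamma(\epsilon)=\gamma(\kappa^l\epsilon)\to0$ as $l\to\infty$, for every $\epsilon$. Define $Y_n$ by
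\[
P(Y_n=1\mid X)=1/2+\epsilon\,\tilde u_n(T,V).
\]
By (A), (B), continuity of $\Gamma$ and \eqref{eq:monotone},
\[
\rho(T+\delta_nW,Y_n)\to\gamma(\epsilon),\qquad
\limsup_n\,\sup_{\beta\in S}\rho(\beta\trans X,Y_n)\le\gamma(\kappa\epsilon).
\]
Thus $Y=Y_n$ satisfies \eqref{eq:fail} for large $n$.

It remains to identify the central subspace. Let $\pi(x)$ be the analytic success probability. Suppose \eqref{eq:sdr} holds and $B\trans v=0$ with $v\ne0$. On a set of lines parallel to $v$ of positive measure, $\pi$ is constant on a subset of positive length. Analyticity gives $\partial_v\pi\equiv0$. So the central subspace exists and is the span of the gradients of $\pi$, which lies in $S$. If its dimension were at most one, Definition~\ref{def:regular}(i) would contradict \eqref{eq:fail}. Hence it equals $S$.
\end{proof}

Adding an independent uniform variable on $(0,1)$ to $Y$ changes neither the central subspace nor any $f$-divergence. So the theorem also gives counterexamples with a continuous response, as in the original definition of the Hellinger correlation.

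\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). Let $j\le d$, suppose $b_1,\dots,b_{j-1}\in S$, and put $B=(b_1,\dots,b_{j-1})$. Since \eqref{eq:greedy} depends only on $\Span(B,\alpha)$, a constrained local maximizer $b_j$ is a local maximizer in $\R^p$. Theorem~\ref{thm:max} gives $b_j\in S$. This proves (c), and hence (b).

For (d), let $L\not\subset S$ be a local maximizer of dimension $k\le d$. Write $L=\Span(B,\alpha)$, where $\Span(B)$ has dimension $k-1$ and contains $L\cap S$. Then $S\not\subset\Span(B)$ and $\alpha\notin S+\Span(B)$. This contradicts Theorem~\ref{thm:max}.

If (a) fails, Theorem~\ref{thm:fail} gives an admissible response for which every global maximizer of $I(\alpha\trans X)$ lies outside $S$. Such maximizers exist by Lemma~\ref{lem:cont}, so (b), (c) and (d) all fail.
\end{proof}

\subsection{Consistency}

We finally record a sample version for the Hellinger criterion. Partition $\R$ at the points $j2^{-m}$, $|j|\le m2^m$. Given $n$ independent observations and a matrix $B$ with orthonormal columns, discretize $Y_i$ and each coordinate of $B\trans X_i$ by this partition. Let $\hat p_{ab}$ be the relative frequency of cell $a$ for $B\trans X$ and cell $b$ for $Y$, and put
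\[
\hat I_n(B)=1-\sum_{a,b}\sqrt{\hat p_{ab}\,\hat p_{a\cdot}\,\hat p_{\cdot b}} .
\]
Let $m\to\infty$ with $m=o(\log n)$. Let $\hat S_n$ be the span of the first $d$ directions obtained by sequential global maximization of $\hat I_n$.

\begin{corollary}
Let $p\ge3$ and let $X$ have a density. Then $\|P_{\hat S_n}-P_S\|\to0$ almost surely for every admissible response if and only if $X$ is of Student type.
\end{corollary}
\begin{proof}
Let $I_m(B)$ be the same expression with population probabilities. The cells belong to a fixed Vapnik--Chervonenkis class, so all frequencies have error $O(n^{-1/3})$ uniformly, almost surely. There are $n^{o(1)}$ cells, so $\sup_B|\hat I_n(B)-I_m(B)|\to0$. The functions $I_m$ are continuous and, by martingale convergence, increase to $I(B\trans X)$. By Lemma~\ref{lem:cont} and Dini's theorem, this convergence is uniform.

Let $(b_1,\dots,b_d)$ be a limit point of the estimated directions. Along the corresponding subsequence, every unit vector orthogonal to $b_1,\dots,b_{j-1}$ is a limit of vectors that are feasible at step $j$. So $(b_1,\dots,b_d)$ is a run of the population procedure with global maximizers. If $X$ is of Student type, it spans $S$ by Theorem~\ref{thm:main}. Otherwise, $b_1\notin S$ for the response of Theorem~\ref{thm:fail}.
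\end{proof}

\section{An Example}
\label{sec:example}

The links in Theorem~\ref{thm:fail} oscillate, because they must detect arbitrarily small departures from the Student type. For a given predictor, the failure can be simple and complete.

Let $X$ be uniform on the unit ball of $\R^p$, which is elliptical and log-concave. For a subspace $S$ of dimension $1\le d<p$, let
\[
P(Y=1\mid X)=\frac12+\frac14\Big(|P_SX|^2-\frac d{p+2}\Big).
\]
Let $\alpha$ be a unit vector and put $\lambda=|P_S\alpha|^2$. Given $\alpha\trans X=s$, the component of $X$ orthogonal to $\alpha$ is centered, with covariance $(1-s^2)/(p+1)$ times the identity. Therefore
\[
P(Y=1\mid\alpha\trans X=s)=\frac12+\frac{(p+2)\lambda-d}{4(p+1)}\Big(s^2-\frac1{p+2}\Big).
\]
Each criterion in (C1)--(C3) is a strictly increasing function of $|(p+2)\lambda-d|$.

Every direction orthogonal to $S$ is thus a local maximizer, even when $d=1$. If $d>p/2+1$, the global maximizers are exactly the directions orthogonal to $S$. For $p=5$ and $d=4$, the maximizer is unique up to sign, and it is the one direction on which the response does not depend.

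\section{Discussion}
\label{sec:discuss}

In a single-index model, the data processing inequality makes the shape of the predictor distribution irrelevant to identification. We have shown how much of this freedom survives when several directions are extracted in turn: exactly the normal and $t$ families remain. The reason is the random coefficient representation \eqref{eq:randomcoef}, which is weaker than independence of orthogonal projections and does not follow from ellipticity. Heavy tails are no obstacle. For other predictors, one can optimize over all $d$ directions jointly. One can also reweight the predictor distribution as in \citet{cook1994}. Theorem~\ref{thm:main} shows that the reweighting should then aim at a normal or $t$ law and not at an arbitrary elliptical one.

The results have some limits. The later steps of \eqref{eq:greedy} use the dependence between $Y$ and a vector, so they do not avoid multivariate smoothing. The negative result concerns only the first step and applies to any variant that begins with the best single projection. It is a statement about all links, and a particular link may be handled correctly under other predictors. The absence of spurious local maxima also does not bound the running time of a search.

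Two questions remain open. The first is whether the absence of spurious local maxima in all single-index models already forces the Student type. The second is how the error of the sequential procedure depends on the distance from this family when the link has bounded smoothness.

\end{document}
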